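\documentclass{article}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\def\R{{\mathbb{R}}}
\def\Sp{{\mathbb{S}}}
\def\eps{\varepsilon}
\def\dist{{\rm dist}}
\def\inte{{\rm int}\,}
\def\bd{{\rm bd}\,}
\def\argmin{\mathop{\rm arg\,min}}
\def\Alg{{\sf ManPPA}_{\sf rw}}
\newcommand{\Bn}[1]{\|#1\|_{\mathcal B}}

\begin{document}

\begin{center}
\large{\bf Worst-case complexity of the manifold proximal point algorithm in fixed dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{2mm}

{\footnotesize
\noindent{\bf Abstract:} The manifold proximal point algorithm (ManPPA) for minimizing $\|Y^Tx\|_1$ over the unit sphere of $\R^n$ terminates finitely for each $Y\in\R^{n\times p}$. Uniformly in $Y$, it is known to produce a step of length at most $\eps$ within $O(\eps^{-2})$ iterations. We determine how far this bound can be improved when $n$ is fixed, $p$ is arbitrary, and the stepsize is a fixed multiple of the reciprocal of the standard Lipschitz bound. For ManPPA, and for the reweighted variant of Yu, Zeng and Pong with any of their nonzero concave penalties, the worst-case number of iterations is $\Theta(\eps^{-1})$ if $n=2$, is $\eps^{-2+o(1)}$ but $o(\eps^{-2})$ if $n=3$, and is $\Theta(\eps^{-2})$ if $n\ge4$. The lower bounds are attained by matrices with $O(\eps^{-2})$ independent, suitably scaled columns, from an open set of initial points that does not depend on $\eps$. For each $n\ge4$ we also construct a single distribution on the sphere such that, almost surely as $p\to\infty$, ManPPA applied to $p$ samples needs at least $p^{1-o(1)}$ iterations to terminate from every point of a fixed open set, whatever the stepsizes.
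\par}

\vspace{3mm}
\noindent\hrulefill

\section{Introduction}

Sparse vector recovery \cite{QSW}, orthogonal dictionary learning \cite{BJS} and dual principal component pursuit \cite{TV} all lead to the problem
\begin{equation}\label{P1}
\min_{x\in\Sp}\ \|Y^Tx\|_1,\qquad \Sp:=\{x\in\R^n:\ \|x\|=1\},
\end{equation}
where the columns $y_1,\ldots,y_p$ of $Y\in\R^{n\times p}$ are data points and $p$ is typically much larger than $n$. Chen, Deng, Ma and So \cite{CDMS} proposed the manifold proximal point algorithm (ManPPA) for \eqref{P1}. Yu, Zeng and Pong \cite{YZP} extended it to a reweighted algorithm, $\Alg$, for
\begin{equation}\label{P0}
\min_{x\in\Sp}\ f(x):=\sum_{i=1}^p\phi(|\langle y_i,x\rangle|).
\end{equation}
Throughout, the penalty $\phi:\R_+\to\R_+$ is continuous, concave and differentiable on $(0,\infty)$, with $\phi(0)=0$ and $\ell:=\lim_{s\downarrow0}\phi'(s)\in(0,\infty)$. These are the assumptions of \cite{YZP}, with $\phi\equiv0$ excluded. The choice $\phi(s)=s$ gives \eqref{P1} and ManPPA.

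For a fixed matrix $Y$, ManPPA is eventually very fast. Using Kurdyka-{\L}ojasiewicz (KL) exponents, it was shown in \cite[Theorems~4.4 and 4.8]{YZP} that the convergence is linear if the optimal value of \eqref{P1} is positive, and finite if the limit belongs to a set of weak sharp minima. Chen, Pan and Qi \cite[Corollary~3.4]{CPQ} then proved finite termination for every $Y$, every initial point and every constant stepsize. These results do not say when the fast regime begins. The guarantee in \cite[Theorem~2.2]{CDMS} is uniform in $Y$, but it is much weaker: a step of length at most $\eps$ occurs within $O(\eps^{-2})$ iterations. Its proof uses only sufficient decrease. One may therefore hope that the structure of \eqref{P1} yields a better uniform bound, at least when $n$ is small.

In this paper, we show that an improvement is possible exactly when $n\le3$, and that the exponent improves only when $n=2$. Let $\mathcal N_n(\eps)$ be the worst-case number of iterations, over all $p$, $Y$ and initial points, when the stepsize is a fixed multiple of $1/L_f$, where $L_f:=\ell\sqrt p\,\|Y\|_2$. We prove in Theorem~\ref{main} that, for every $\phi$ and every $\delta>0$, as $\eps\downarrow0$,
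\begin{gather*}
\mathcal N_2(\eps)=\Theta(\eps^{-1}),\qquad\quad \mathcal N_n(\eps)=\Theta(\eps^{-2})\quad\text{for each }n\ge4,\\
\eps^{-2+\delta}\le\mathcal N_3(\eps)=O\left(\eps^{-2}\,\frac{\log\log(1/\eps)}{\log(1/\eps)}\right).
\end{gather*}
The hard matrices have $O(\eps^{-2})$ independent random columns and a positive optimal value. They are hard from an open set of initial points that does not depend on $\eps$. If stationarity is measured by subgradients, they are also hard for all stepsize sequences simultaneously (Theorem~\ref{lower1}). For $n\ge4$, at the price of a factor $\eps^{o(1)}$, one distribution of the columns works for all small $\eps$ (Theorem~\ref{lower2}). With $p$ samples from it, the finite termination in \cite{CPQ,YZP} takes at least $p^{1-o(1)}$ iterations from those initial points (Corollary~\ref{termination}). For nonlinear $\phi$, our examples use columns so short that $\phi$ is almost linear on the relevant range. We do not determine the exact order of $\mathcal N_3$.

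For general smooth functions, the $O(\eps^{-2})$ bound for gradient descent is tight by the example of Cartis, Gould and Toint \cite{CGT}, whose iterates are unbounded. Oracle lower bounds are known in growing dimension \cite{CDHS} and in fixed dimension \cite{HZ,fixed}. All of these results choose the objective freely, whereas the objective of \eqref{P1} must be a sum of absolute values of linear forms. Our starting point is Whitney's self-similar counterexample to the Morse--Sard theorem \cite{Whitney}, which was adapted to subgradient methods in \cite{Rios}. We turn a function of this type into data by a variant of the Fourier representation of Barron and Breiman \cite{Barron,Breiman}. The closest earlier combination of these ideas that we know is due to Wojtowytsch \cite[Corollary~B.7]{Woj}, who obtained Barron functions without the Morse--Sard property in dimension at least seven. To reach spheres of dimension two and three, we place the self-similar copies on a lattice and use the cancellation between their Fourier transforms. Our upper bounds rest on an estimate for near-critical values in the spirit of Yomdin \cite{Yomdin}; its qualitative counterparts in the plane are in \cite{Bates,PZ}.

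Section~\ref{sec2} contains notation and the algorithm. In Section~\ref{sec3} we construct functions with long descent curves, and in Section~\ref{sec4} we deduce the lower bounds. The upper bounds are proved in Section~\ref{sec5}.

\section{Preliminaries}\label{sec2}

We let $n\ge2$, $m:=n-1$ and $Y\ne0$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\|v\|_\infty$ for the supremum norm of a function. For vectors, $|\cdot|$ and the product $\odot$ are taken entrywise, and $\Phi'_+$ applies the right derivative $\phi'_+$ to each entry. The set ${\rm Sgn}(s)$ is the subdifferential of $\|\cdot\|_1$ at $s\in\R^p$. An identity holds \emph{near} a set if it holds on a neighborhood of that set.

Since $\phi$ is concave and nonnegative, $\phi'_+$ is nonincreasing with values in $[0,\ell]$. Note that $\|Ya\|\le L_f$ for all $a\in[-\ell,\ell]^p$ and that $0\le f\le L_f$ on $\Sp$. Let $F$ be the sum of $f$ and the indicator function of $\Sp$. By \cite[Lemmas~2.4 and 2.7]{YZP}, its limiting subdifferential satisfies, for $x\in\Sp$,
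\begin{equation}\label{distF}
\dist(0,\partial F(x))=\min_{\xi\in{\rm Sgn}(Y^Tx)}\big\|(I-xx^T)Y(\Phi'_+(|Y^Tx|)\odot\xi)\big\|.
\end{equation}

We parametrize the upper hemisphere by the central projection
\[
\pi(z):=\frac{(z,1)}{\sqrt{1+\|z\|^2}},\qquad z\in\R^m.
\]
It maps segments to arcs of great circles and has bounded second derivatives. The Jacobian $D\pi(z)$ has range $\pi(z)^\perp$, and its singular values lie in $[(1+\|z\|^2)^{-1},1]$.

For a continuous, compactly supported $v:\R^m\to\R$, we set
\[
\widehat v(\omega):=\int v(z)e^{-{\rm i}\langle\omega,z\rangle}dz,\qquad
\Bn{v}:=(2\pi)^{-m}\int(1+\|\omega\|)^2|\widehat v(\omega)|\,d\omega.
\]
Whenever we write $\Bn{v}$, the function $v$ is understood to be of this kind. If $\Bn{v}<\infty$, then $v\in C^2$, and $|v|$, $\|\nabla v\|$ and $\|\nabla^2v\|_2$ are bounded by $\Bn{v}$. The convolution theorem and a change of variables give
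\begin{equation}\label{Brules}
\Bn{v_1v_2}\le\Bn{v_1}\Bn{v_2},\qquad \Bn{v(\lambda\,\cdot-a)}\le\lambda^2\Bn{v}\quad(\lambda\ge1,\ a\in\R^m).
\end{equation}

For a finite signed measure $\mu$ on $\Sp$, let $f_\mu(x):=\int|\langle y,x\rangle|\,d\mu(y)$. Let $\sigma$ be the rotation invariant measure with $f_\sigma=\|\cdot\|$. We will use the following classical fact about the cosine transform.

\begin{lemma}[{see \cite[Section~3.5]{Schneider}}]\label{cosine}
Every even $C^\infty$ function on $\Sp$ is the restriction of $f_{\rho\sigma}$ for some continuous $\rho:\Sp\to\R$.
\end{lemma}

We now recall $\Alg$. Given $x^0\in\Sp$ and stepsizes $t_k>0$, it sets $u^k:=\Phi'_+(|Y^Tx^k|)$ and
\begin{equation}\label{alg}
d^k:=\argmin_{\langle x^k,d\rangle=0}\left\{\sum_{i=1}^pu_i^k|\langle y_i,x^k+d\rangle|+\frac{\|d\|^2}{2t_k}\right\},\qquad
x^{k+1}:=\frac{x^k+d^k}{\|x^k+d^k\|}.
\end{equation}
In \cite{YZP} the stepsize is a constant in $(0,2/L_f)$. The next lemma is a version of \cite[Theorem~3.1(i), (iii)]{YZP} that allows any stepsize and retains an extra nonnegative term.

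\begin{lemma}\label{onestep}
For each $k$ there is $\xi^k\in{\rm Sgn}(Y^Tx^{k+1})$ such that $g^k:=Y(u^k\odot\xi^k)$ satisfies
\begin{equation}\label{opt}
(I-x^k(x^k)^T)g^k=-d^k/t_k,
\end{equation}
and
\begin{equation}\label{decrease}
f(x^k)-f(x^{k+1})\ge\frac{\|d^k\|^2}{t_k}+\sum_{i=1}^pu^k_i\big(|\langle y_i,x^k\rangle|-\xi^k_i\langle y_i,x^k\rangle\big).
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition of the subproblem in \eqref{alg} gives \eqref{opt} for some $\xi^k\in{\rm Sgn}(Y^T(x^k+d^k))={\rm Sgn}(Y^Tx^{k+1})$. Moreover,
\[
f(x^{k+1})\overset{\rm(a)}\le f(x^k+d^k)\overset{\rm(b)}\le f(x^k)+\langle g^k,x^k+d^k\rangle-\sum_{i=1}^pu_i^k|\langle y_i,x^k\rangle|,
\]
where (a) holds because $\phi$ is nondecreasing and $\|x^k+d^k\|\ge1$, and (b) uses the concavity of $\phi$ and the choice of $\xi^k$. Finally, $\langle g^k,d^k\rangle=-\|d^k\|^2/t_k$ by \eqref{opt}.
\end{proof}

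We measure complexity by the stopping criterion of \cite{CDMS}.

\begin{definition}[Worst-case complexity]\label{defN}
Fix $\phi$ and $\tau>0$, and let $t_k\equiv\tau/L_f$. Then $\mathcal N_n(\eps)$ is the supremum of $\min\{k:\|d^k\|\le\eps\}$ over all $p\ge1$, all nonzero $Y\in\R^{n\times p}$ and all $x^0\in\Sp$.
\end{definition}

Summing \eqref{decrease} gives $\sum_k\|d^k\|^2\le\tau$ for this stepsize, and hence the known bound
\begin{equation}\label{trivial}
\mathcal N_n(\eps)\le\tau\eps^{-2}.
\end{equation}

\section{Functions with long descent curves}\label{sec3}

Write $z=(z_1,z')\in\R\times\R^{m-1}$ and let $Q:=[0,1]\times[-\frac12,\frac12]^{m-1}$. Our goal in this section is to construct functions of bounded $\mathcal B$-norm with the following property.

\begin{definition}[Descent curves and mazes]\label{defmaze}
Let $v\in C^1(\R^m)$ and $\theta\in(0,1)$. A Lipschitz curve $\gamma:[0,T]\to\R^m$, $T\ge0$, is a \emph{$\theta$-descent curve} of $v$ if
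\[
\langle\nabla v(\gamma(s)),\dot\gamma(s)\rangle\le-\theta\|\nabla v(\gamma(s))\|\,\|\dot\gamma(s)\|\quad\text{for almost every }s.
\]
Let $U\subseteq\inte Q$ be nonempty and open, and let $\eta,\Lambda>0$. We call $v$ a \emph{$(\theta,\eta,\Lambda)$-maze with entrance $U$} if there is a closed set $Z$ with $\bd Q\subseteq Z\subseteq Q\setminus U$ such that the following hold for every $\theta$-descent curve $\gamma:[0,T]\to Q$ with $\gamma(0)\in U$ and $\gamma(s)\notin Z$ for $s<T$:
\begin{enumerate}[{\rm(i)}]
\item $\|\nabla v(\gamma(T))\|\ge\eta$;
\item if $\gamma(T)\in Z$, then $\gamma$ has length at least $\Lambda$.
\end{enumerate}
\end{definition}

For the rest of this section, we fix $m\ge2$, $\theta\in(0,1)$ and an integer $q\ge12$. Positive constants $c$ and $C$ depend only on these and may change from line to line. Put
\begin{equation}\label{params}
\lambda:=6q,\quad M:=q^m,\quad L:=2M+1,\quad\Gamma:=(2+\log\lambda)^m,\quad N:=\max\{M,2\lambda^2\Gamma\}.
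\end{equation}

\subsection{A self-similar valley}

We bend a straight valley so that it passes through $M$ small cubes, and then repeat this inside the small cubes. Let $a_1,\ldots,a_M$ be the points of $\{2,4,\ldots,2q\}^m$, and define
\[
S_i(z):=\frac{a_i+z}{\lambda},\qquad T_i(z):=\left(\frac{2i-1+z_1}{L},\frac{z'}{\sqrt N}\right),\qquad I_i:=\left[\frac{2i-1}L,\frac{2i}L\right].
\]
The cubes $S_i(Q)$ are pairwise disjoint subsets of $\inte Q$. So are the boxes $T_i(Q)$, which are lined up along the first axis over the intervals $I_i$. The next lemma is a standard instance of isotopy extension; see \cite[Chapter~8]{Hirsch}.

\begin{lemma}\label{diffeo}
There is a $C^\infty$ diffeomorphism $\Theta$ of $\R^m$, equal to the identity outside a compact subset of $\inte Q$, such that $\Theta\circ S_i=T_i$ near $Q$ for every $i$.
\end{lemma}
\begin{proof}
Let $Q'$ be a slightly larger closed cube concentric with $Q$, such that each of the families $\{S_i(Q')\}$ and $\{T_i(Q')\}$ is still disjoint and contained in $\inte Q$. Since $m\ge2$, no finite set disconnects $\inte Q$. We can therefore move the centers of the first family to those of the second along polygonal paths in $\inte Q$ without collisions: move them one at a time, first to $M$ auxiliary points and then to their targets. By compactness, the moving points stay a positive distance from each other and from $\bd Q$.

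Now shrink the cubes $S_i(Q')$ about their centers, translate them along these paths, and expand them to $T_i(Q')$. After reparametrization, we obtain invertible affine maps $A_i^s$, smooth in $s\in[0,1]$, with $A_i^0=S_i$ and $A_i^1=T_i$, such that for each $s$ the sets $A_i^s(Q')$ are disjoint subsets of $\inte Q$. Choose $\chi\in C_c^\infty(\inte Q')$ with $\chi=1$ near $Q$. For $z$ near $Q$, the path $s\mapsto A_i^s(z)$ is an integral curve of the time-dependent vector field $\sum_j(\chi\,\partial_sA_j^s)\circ(A_j^s)^{-1}$. We take $\Theta$ to be the time-one map of this field.
\end{proof}

We next specify the slope along the valley. Fix the following functions:
\begin{itemize}
\item $\zeta\in C_c^\infty((0,1))$ with $\zeta\ge0$ and $\int\zeta=1$;
\item $\chi_1\in C_c^\infty((0,1))$ with $0\le\chi_1\le1$ and $\chi_1=1$ near $[1/L,1-1/L]$;
\item $\chi_2\in C_c^\infty((-\frac12,\frac12)^{m-1})$ with $0\le\chi_2\le1$ and $\chi_2=1$ on $[-\frac14,\frac14]^{m-1}$.
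\end{itemize}
Let $c_0:=\int\chi_1$, and let $\{\delta_j\}_{j\ge0}$ be any sequence with
\begin{equation}\label{slopes}
\delta_0=1,\qquad0\le\delta_j\le1,\qquad\sum_j\delta_j\le4.
\end{equation}
Our constants will not depend on this sequence. The numbers
\[
b_j:=\frac{c_0L}N\sum_{i>j}\left(\frac MN\right)^{i-j-1}\delta_i
\]
lie in $[0,12]$ and satisfy $Nb_j=c_0L\delta_{j+1}+Mb_{j+1}$. Define $\beta_j,h_j:\R\to\R$ by $\beta_j(0)=h_j(0)=0$ and
\begin{align*}
\beta_j'(s)&=\delta_j+b_j\zeta(s),\\
h_j'(s)&=\delta_j\big(1-\chi_1(s)+c_0L\zeta(Ls)\big)+\frac LN\Big(\delta_{j+1}\chi_1(s)+b_{j+1}\sum_{i=1}^M\zeta(Ls-2i+1)\Big).
\end{align*}
Then
\begin{equation}\label{hbounds}
c\min\{\delta_j,\delta_{j+1}\}\le h_j'\le C.
\end{equation}
The function $h_j'-\beta_j'$ is supported in a fixed compact subinterval of $(0,1)$, and its integral is zero by the recursion for $b_j$. Thus $h_j-\beta_j$ is supported in the same interval. In addition, differentiation shows that
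\begin{equation}\label{hself}
h_j\left(\frac{2i-1+s}L\right)=\frac{\beta_{j+1}(s)}N+{\rm const}\qquad\text{for $s$ near }[0,1].
\end{equation}

For a constant $K>0$ to be chosen in Lemma~\ref{trap}, set
\begin{align*}
B_j(z)&:=K\|z'\|^2-\beta_j(z_1),& G_j(z)&:=B_j(z)-\chi_2(z')(h_j-\beta_j)(z_1),\\
\psi(z)&:=1+(\sqrt N-1)\chi_1(z_1)\chi_2(z'),&\Omega(z)&:=\psi(z)z',\\
\Delta_j(z)&:=G_j(\Theta(z))-B_j(z),&\Delta_*(z)&:=\Omega(\Theta(z))-z'.
\end{align*}
The functions $\Delta_j$ and $\Delta_*$ vanish outside one fixed compact subset of $\inte Q$. The derivatives of $\Delta_j$ of any given order are bounded uniformly in $j$. By Lemma~\ref{diffeo} and \eqref{hself},
\begin{equation}\label{self}
G_j(\Theta(S_i(z)))=\frac{B_{j+1}(z)}N+{\rm const},\qquad\Omega(\Theta(S_i(z)))=z'\qquad\text{for $z$ near }Q.
\end{equation}

For a word $w=i_1\cdots i_j$ over $\{1,\ldots,M\}$, write $|w|:=j$, $S_w:=S_{i_1}\circ\cdots\circ S_{i_j}$ and $Q_w:=S_w(Q)$. The empty word $\emptyset$ corresponds to the identity. A \emph{tree} is a nonempty, possibly infinite, set $\mathcal T$ of words that contains all prefixes of its members. Given a tree, we define
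\begin{equation}\label{defV}
V:=B_0+\sum_{w\in\mathcal T}N^{-|w|}\Delta_{|w|}\circ S_w^{-1},\qquad
W(z):=z'+\sum_{w\in\mathcal T}\Delta_*(S_w^{-1}(z)).
\end{equation}
The first series converges in $C^2$, because terms with the same $|w|$ have disjoint supports and $\lambda^2/N\le1/2$. We use $W$ only near the set $O$ of points of $Q$ that lie in finitely many of the cubes $Q_w$, $w\in\mathcal T$. It measures the deviation from the bottom of the valley. For $z\in O$, let $w(z)$ be the longest $w\in\mathcal T$ with $z\in Q_w$.

\begin{lemma}\label{local}
Let $z\in O$, $w=w(z)$ and $j=|w|$. Then, near $z$,
\[
V=N^{-j}\,G_j\circ\Theta\circ S_w^{-1}+{\rm const},\qquad W=\Omega\circ\Theta\circ S_w^{-1}.
\]
\end{lemma}
\begin{proof}
Every word in $\mathcal T$ that is not a prefix of $w$ has a prefix of length at most $j+1$ whose cube does not contain $z$. There are finitely many such cubes, and they are closed. Hence only the prefixes of $w$ contribute to \eqref{defV} near $z$. Their contributions telescope by \eqref{self}.
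\end{proof}

\subsection{Descent curves follow the valley}

For $R>0$, we consider the tube $\mathcal C:=\{z\in O:\|W(z)\|\le R\}$.

\begin{lemma}\label{trap}
There are $R\in(0,\frac1{16}]$, $K>0$ and a nonempty open set $U\subseteq\inte Q$, depending only on $m$, $q$ and $\theta$, such that the following hold for every tree and every sequence satisfying \eqref{slopes}.
\begin{enumerate}[{\rm(i)}]
\item The set $U$ meets none of $Q_1,\ldots,Q_M$, and on $U$ we have $\Theta(z)=z$ and $z_1<1/L$.
\item If $z\in\mathcal C$ and $j=|w(z)|$, then $\|\nabla V(z)\|\ge c\min\{\delta_j,\delta_{j+1}\}(\lambda/N)^j$.
\item A $\theta$-descent curve of $V$ that starts in $U$ and lies in $O$ stays in $\mathcal C$ and does not meet $\{z_1=0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H\ge1$ be a common upper bound for $\|D\Theta\|_2$, $\|D(\Theta^{-1})\|_2$, $\psi$, $\|\nabla\psi\|$ and the constant $C$ in \eqref{hbounds}. None of these depends on $K$. Set
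\[
\theta_1:=\frac{\theta}{H^2},\qquad R:=\frac{\theta_1}{16H},\qquad K:=\frac{H^2}{\theta_1R}.
\]
Since $\delta_0=1$, there is a fixed $s_0\in(0,1/L)$ such that $\{z_1<s_0\}$ meets no $Q_i$, and on this half-space $\Theta(z)=z$, $V(z)=K\|z'\|^2-z_1$ and $W(z)=z'$. We take
\[
U:=\{z:\ K\|z'\|^2<z_1<s_0,\ \|z'\|<R\},
\]
which satisfies (i).

Let $z\in O$ with $\|W(z)\|<2R$, and put $w=w(z)$, $j=|w|$ and $y=\Theta(S_w^{-1}(z))$. By Lemma~\ref{local}, $W(z)=\psi(y)y'$. Since $\psi\ge1$, we get $\|y'\|<2R\le1/8$, so that $\chi_2=1$ near $y'$. Therefore
\[
\nabla G_j(y)=(-h_j'(y_1),2Ky'),\qquad\|\nabla V(z)\|\ge H^{-1}(\lambda/N)^j\|\nabla G_j(y)\|.
\]
Together with \eqref{hbounds}, this proves (ii).

Now let $\gamma$ be as in (iii). Consider a time $s$ at which the descent inequality holds and $z=\gamma(s)$ satisfies $R<\|W(z)\|<2R$. Then $\|y'\|\ge R/H$. By the chain rule, the velocity $e=(e_1,e')$ of $\Theta\circ S_w^{-1}\circ\gamma$ at time $s$ satisfies
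\[
2K\langle y',e'\rangle-h_j'(y_1)e_1=\langle\nabla G_j(y),e\rangle\le-\theta_1\|\nabla G_j(y)\|\|e\|\le-2K\theta_1\|y'\|\|e\|.
\]
It follows that
\[
\frac{\langle y',e'\rangle}{\|y'\|}\le\left(\frac{H^2}{2KR}-\theta_1\right)\|e\|=-\frac{\theta_1}2\|e\|,
\]
and consequently
\[
\frac d{ds}\|W(\gamma(s))\|=\psi(y)\frac{\langle y',e'\rangle}{\|y'\|}+\|y'\|\langle\nabla\psi(y),e\rangle\le\left(-\frac{\theta_1}2+2RH\right)\|e\|\le0.
\]
The Lipschitz function $\|W\circ\gamma\|$ starts below $R$, so it never exceeds $R$. Finally, $V\circ\gamma$ is nonincreasing and starts at a negative value, while $V\ge0$ on $\{z_1=0\}$. This proves (iii).
\end{proof}

We say that a curve \emph{crosses} $Q_w$ if it has a subarc in $Q_w$ that joins, in either direction, the faces $S_w(Q\cap\{z_1=0\})$ and $S_w(Q\cap\{z_1=1\})$. Such a subarc has length at least $\lambda^{-|w|}$. For $z\in Q_w$, let $s_w(z)$ be the first coordinate of $\Theta(S_w^{-1}(z))$.

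\begin{lemma}\label{cross}
Let $w\in\mathcal T$. Then the following hold.
\begin{enumerate}[{\rm(i)}]
\item If $z\in\mathcal C\cap\bd Q_w$, then $s_w(z)=(S_w^{-1}(z))_1\in\{0,1\}$.
\item If the values of $s_w$ along a curve in $\mathcal C\cap Q_w$ cover $I_i$, then the curve crosses $Q_{wi}$. In particular, a curve in $\mathcal C$ that crosses $Q_w$ crosses all of $Q_{w1},\ldots,Q_{wM}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $w(z)=w$. The point $y=S_w^{-1}(z)\in\bd Q$ satisfies $\Theta(y)=y$ and $\|y'\|=\|W(z)\|<1/2$, so $y_1\in\{0,1\}$.

For (ii), we first show that every $z\in\mathcal C\cap Q_w$ with $s_w(z)\in I_i$ belongs to $Q_{wi}$. For each $l$ we have
\begin{equation}\label{sw}
s_w(z)=\frac{2l-1+(S_{wl}^{-1}(z))_1}L\in I_l\qquad\forall z\in Q_{wl}.
\end{equation}
Thus, if our $z$ were not in $Q_{wi}$, it would be in no $Q_{wl}$, and so $w(z)=w$. Then $y=\Theta(S_w^{-1}(z))$ would satisfy $y_1\in I_i$ and $\psi(y)\|y'\|\le R$. This forces $\psi(y)=\sqrt N$ and $\|y'\|\le R/\sqrt N$. Hence $y\in T_i(Q)$, that is, $z\in Q_{wi}$, a contradiction.

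The curve has a subarc on which $s_w$ stays in $I_i$ and runs from one endpoint to the other. This subarc lies in $Q_{wi}$, and it joins the two faces by \eqref{sw}.
\end{proof}

\subsection{Bounding the $\mathcal B$-norm}

The triangle inequality bounds the $\mathcal B$-norm of the $j$th level of $V$ only by $C(\lambda^2M/N)^j$, which is not summable. The next lemma replaces $M$ by the polylogarithmic factor $\Gamma$. The same kind of product estimate is used for integers with restricted digits; see, e.g., \cite{Maynard}.

\begin{lemma}\label{fourier}
For all $i,j\ge0$, it holds that $\big\|\sum_{|w|=j}\Delta_i\circ S_w^{-1}\big\|_{\mathcal B}\le C(\lambda^2\Gamma)^j$.
\end{lemma}
\begin{proof}
Let $D(s):=|\sum_{l=1}^qe^{-2{\rm i}ls}|$ and $P_j(s):=\prod_{l=0}^{j-1}D(\lambda^ls)$. Note that $D(s)\le\min\{q,1/|\sin s|\}$. Fix $s$ and consider the points $(s+2\pi k)/\lambda$, $0\le k<\lambda$. For each integer $l\ge0$, at most four of them have distance to $\pi\mathbb Z$ in $[2\pi l/\lambda,2\pi(l+1)/\lambda)$, and at these points $|\sin|\ge4l/\lambda$. Hence
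\[
\frac1\lambda\sum_{k=0}^{\lambda-1}D\left(\frac{s+2\pi k}\lambda\right)\le\frac{4q}\lambda+\sum_{l=1}^\lambda\frac1l\le2+\log\lambda.
\]
Since $P_{j+1}(s)=D(s)P_j(\lambda s)$ and $P_j$ is $2\pi$-periodic, a change of variables gives
\[
\int_0^{2\pi}P_{j+1}=\int_0^{2\pi}P_j(s)\,\frac1\lambda\sum_{k=0}^{\lambda-1}D\left(\frac{s+2\pi k}\lambda\right)ds\le(2+\log\lambda)\int_0^{2\pi}P_j.
\]
Thus the mean of $P_j(\omega_1)\cdots P_j(\omega_m)$ over each cell $2\pi(k+[0,1]^m)$, $k\in\mathbb Z^m$, is at most $\Gamma^j$.

Let $v$ be the sum in the statement. Since $S_w^{-1}(z)=\lambda^jz-\sum_{l=1}^j\lambda^{j-l}a_{i_l}$ for $w=i_1\cdots i_j$, we have
\[
|\widehat v(\lambda^j\omega)|=\lambda^{-jm}|\widehat{\Delta_i}(\omega)|\,P_j(\omega_1)\cdots P_j(\omega_m).
\]
Integrating cell by cell, we obtain
\[
\Bn{v}\le(\lambda^2\Gamma)^j\sum_{k\in\mathbb Z^m}\ \sup_{\omega\in2\pi(k+[0,1]^m)}(1+\|\omega\|)^2|\widehat{\Delta_i}(\omega)|.
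\]
The last sum is at most $C$, because $\Delta_i$ is supported in $Q$ and its derivatives up to order $m+3$ are uniformly bounded.
\end{proof}

We can now state the outcome of the construction.

\begin{proposition}\label{mazes}
Let $U$ be as in Lemma~\ref{trap}. There is $c\in(0,1)$ such that the following hold.
\begin{enumerate}[{\rm(i)}]
\item For every integer $J\ge1$, there is a $\big(\theta,c(\lambda/N)^J,(M/\lambda)^J\big)$-maze $v_J$ with entrance $U$ and $\Bn{v_J}\le1$.
\item There is a single function $v_\infty$ with $\Bn{v_\infty}\le1$ that is a $\big(\theta,c^\nu(\lambda/N)^{\nu^2},c^\nu(M/\lambda)^{\nu^2}\big)$-maze with entrance $U$ for every integer $\nu\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a word $w$ and $J\ge1$, let $\mathcal T(w,J):=\{ww':|w'|<J\}$. By \eqref{Brules}, Lemma~\ref{fourier} and \eqref{params}, the sum of the terms of $V$ indexed by $\mathcal T(w,J)$ has $\mathcal B$-norm at most
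\begin{equation}\label{block}
C\left(\frac{\lambda^2}N\right)^{|w|}\sum_{j<J}\left(\frac{\lambda^2\Gamma}N\right)^j\le2C\cdot2^{-|w|}.
\end{equation}
For both trees used below, this gives $\Bn{V-B_0}\le C$. If $\chi$ is a fixed smooth cutoff function equal to $1$ near $Q$, then $V-B_0+\chi B_0$ equals $V$ near $Q$ and has $\mathcal B$-norm at most $C$. Dividing by this constant does not change the descent curves. It therefore suffices to verify the maze properties for $V$.

(i) Take $\mathcal T=\mathcal T(\emptyset,J)$ and $Z=\bd Q$. Let $\delta_j=2^{-\min\{j,J-j\}}$ for $j\le J$ and $\delta_j=0$ for $j>J$. Here $O=Q$, so a curve $\gamma$ as in Definition~\ref{defmaze} stays in $\mathcal C$. For $j<J$ we have
\[
\min\{\delta_j,\delta_{j+1}\}(\lambda/N)^j\ge2^{-(J-j)}(\lambda/N)^j\ge(\lambda/N)^J,
\]
and the gradient bound follows from Lemma~\ref{trap}(ii). If $\gamma(T)\in\bd Q$, then Lemmas~\ref{trap} and \ref{cross}(i) give $s_\emptyset(\gamma(0))<1/L$ and $s_\emptyset(\gamma(T))=1$. Repeated use of Lemma~\ref{cross}(ii) shows that $\gamma$ crosses all the $M^J$ disjoint cubes $Q_w$ with $|w|=J$. Its length is thus at least $(M/\lambda)^J$.

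(ii) Let $w_\nu$ be the word consisting of $\nu$ copies of the letter $2$. Take $\delta_j=(j+1)^{-2}$ and
\[
\mathcal T=\bigcup_{\nu\ge0}\mathcal T(w_\nu,1)\ \cup\ \bigcup_{\nu\ge1}\big(\mathcal T(w_\nu1,\nu^2)\cup\mathcal T(w_\nu3,\nu^2)\big).
\]
This is a tree, and the bounds \eqref{block} for its disjoint blocks are summable. Fix $\nu\ge1$, let $Z=\bd Q\cup Q_{w_{\nu+1}}$, and let $\gamma$ be as in Definition~\ref{defmaze}. Then $\gamma$ avoids $\inte Q_{w_{\nu+1}}$. Hence it lies in $O$, and $|w(z)|\le\nu^2+\nu$ along it. By Lemma~\ref{trap}, it stays in $\mathcal C$ and
\[
\|\nabla V(\gamma(T))\|\ge c\,(\nu^2+\nu+2)^{-2}(\lambda/N)^{\nu^2+\nu}.
\]

Suppose that $\gamma(T)\in Z$. If $\gamma(T)\in\bd Q$, then as in (i) the curve would cross $Q_{w_1},\ldots,Q_{w_{\nu+1}}$, and so it would meet $Z$ before time $T$. Thus $\gamma(T)\in Q_{w_{\nu+1}}$. Since $\gamma(0)\notin Q_{w_\nu}$, a final subarc of $\gamma$ lies in $Q_{w_\nu}$ and starts on its boundary. Along this subarc, $s_{w_\nu}$ runs from $0$ or $1$ to a point of $I_2$, and so covers $I_1$ or $I_3$. By Lemma~\ref{cross}(ii), $\gamma$ crosses $Q_{w_\nu1}$ or $Q_{w_\nu3}$, and hence $M^{\nu^2}$ disjoint cubes of side $\lambda^{-\nu^2-\nu-1}$. Both bounds take the asserted form after decreasing $c$.
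\end{proof}

\section{Lower bounds for $\Alg$}\label{sec4}

In this section, we convert mazes into data on which $\Alg$ is slow in the following sense.

\begin{definition}[Hard distributions]\label{defhard}
Let $\eps\in(0,1)$, $k_*\ge0$ and $\mathcal U\subseteq\Sp$. A probability distribution $\mathbb P$ on $\Sp$ is \emph{$(\eps,k_*)$-hard on $\mathcal U$} if the following holds for every penalty $\phi$, every $r>0$ with $\phi'(r)\ge(1-\eps)\ell$, and every $p\ge\eps^{-2}$. Let $Y=r[\bar y_1,\ldots,\bar y_p]$, where the $\bar y_i$ are independent samples from $\mathbb P$. Then, with probability at least $1-e^{-p\eps^2}$, the optimal value of \eqref{P0} is positive and, simultaneously for all $x^0\in\mathcal U$ and all positive stepsizes $\{t_k\}$,
\begin{equation}\label{hard}
\dist(0,\partial F(x^k))>\eps L_f\quad\text{and}\quad\|d^k\|>\eps\min\{1,t_kL_f\}\qquad\forall\,0\le k\le k_*.
\end{equation}
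\end{definition}

Every sufficiently small $r$ meets the condition on $\phi'(r)$. When $\phi(s)=s$, every $r>0$ does. In the next two subsections, all constants depend only on $n$. We let $\mathbb B:=\{z\in\R^m:\|z\|<n\}$, so that $Q\subseteq\mathbb B$.

\subsection{From functions to data}

The Fourier representation in \cite{Barron,Breiman} produces a signed measure, whereas we need a positive one. We obtain it by making each Fourier mode convex and then removing the added quadratic with Lemma~\ref{cosine}.

\begin{lemma}\label{zonoid}
There are $\kappa_0,C>0$ such that, whenever $\Bn{v}\le\kappa_0$, there is a positive measure $\mu$ on $\Sp$ with
\[
f_\mu(\pi(z))=1+v(z)\quad\forall z\in\mathbb B,\qquad|\mu-\sigma|(\Sp)\le C\Bn{v}.
\]
\end{lemma}
\begin{proof}
Let $v_0(z):=\chi(z)\sqrt{1+\|z\|^2}\,v(z)$, where $\chi$ is a fixed smooth cutoff function equal to $1$ on $\mathbb B$. Then $\Bn{v_0}\le C\Bn{v}$ by \eqref{Brules}. With $\vartheta(\omega):=\arg\widehat{v_0}(\omega)$, Fourier inversion reads
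\[
v_0(z)=(2\pi)^{-m}\int\cos(\langle\omega,z\rangle+\vartheta(\omega))\,|\widehat{v_0}(\omega)|\,d\omega.
\]
For $\omega\neq0$, put $k_\omega(s):=\|\omega\|^2\big(1-\cos(\|\omega\|s+\vartheta(\omega))\big)\in[0,2\|\omega\|^2]$. On $(-n,n)$, the function
\[
s\mapsto\cos(\|\omega\|s+\vartheta(\omega))-\frac12\int_{-n}^n|s-s'|\,k_\omega(s')\,ds'
\]
has second derivative $-\|\omega\|^2$, so it is a quadratic polynomial. Substitute $s=\langle\omega/\|\omega\|,z\rangle$ with $z\in\mathbb B$. Then $|s-s'|=|\langle(\omega/\|\omega\|,-s'),(z,1)\rangle|$, and the first vector here has norm in $[1,n+1]$. Normalizing this vector and integrating in $\omega$, we obtain a positive measure $\mu_1$ on $\Sp$ of mass at most $C\Bn{v}$ such that
\[
P(z):=v_0(z)-f_{\mu_1}(z,1)
\]
is a polynomial of degree at most two on $\mathbb B$. Since $|P|\le C\Bn{v}$ on $\mathbb B$, its coefficients are also bounded by a constant times $\Bn{v}$.

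For each monomial $z^\alpha$ of degree at most two, the function $\pi(z)\mapsto z^\alpha/\sqrt{1+\|z\|^2}$ on $\pi(\mathbb B)$ extends to an even $C^\infty$ function on $\Sp$. Applying Lemma~\ref{cosine} to these finitely many functions, we find a continuous $\rho$ with $\|\rho\|_\infty\le C\Bn{v}$ and $P(z)=f_{\rho\sigma}(z,1)$ on $\mathbb B$. If $\kappa_0$ is small, then $\mu:=\mu_1+(1+\rho)\sigma$ is positive. It satisfies the bound on $|\mu-\sigma|$, and $f_\mu(z,1)=\sqrt{1+\|z\|^2}\,(1+v(z))$ on $\mathbb B$.
\end{proof}

We next sample from $\mu$. Uniform convergence of subdifferentials for \eqref{P1} was used earlier in \cite{BJS}.

\begin{lemma}\label{sample}
There is $C_1>0$ with the following property. Let $\mu$ be as in Lemma~\ref{zonoid}, let $\eps,\phi,r,p,Y$ be as in Definition~\ref{defhard} with $\mathbb P=\mu/\mu(\Sp)$, and put $A:=\ell rp/\mu(\Sp)$. Then, with probability at least $1-e^{-p\eps^2}$,
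\begin{equation}\label{event}
\dist\big(A^{-1}Y(u\odot\xi),\partial f_\mu(x)\big)\le C_1\eps
\end{equation}
for all $x\in\Sp$, $\xi\in{\rm Sgn}(Y^Tx)$ and $u\in[(1-\eps)\ell,\ell]^p$.
\end{lemma}
\begin{proof}
For $x,e,y\in\Sp$, let $\psi_{x,e}(y)\in[-1,1]$ be the directional derivative of $|\langle y,\cdot\rangle|$ at $x$ in the direction $e$. It equals ${\rm sgn}(\langle y,x\rangle)\langle y,e\rangle$ if $\langle y,x\rangle\ne0$, and $|\langle y,e\rangle|$ otherwise. Define
\[
X:=\sup_{x,e\in\Sp}\bigg|\frac1p\sum_{i=1}^p\psi_{x,e}(\bar y_i)-\int\psi_{x,e}\,d\mathbb P\bigg|.
\]
The subgraphs of the $\psi_{x,e}$ are Boolean combinations of a bounded number of half-spaces, so their VC dimension is bounded in terms of $n$. The maximal inequality for uniformly bounded VC classes \cite[Theorems~2.6.7 and 2.14.1]{VW} gives $\mathbb EX\le C/\sqrt p\le C\eps$. Changing one sample changes $X$ by at most $2/p$. By the bounded differences inequality, $X\le\mathbb EX+\sqrt2\,\eps$ with probability at least $1-e^{-p\eps^2}$.

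Since $f_\mu'(x;e)=\int\psi_{x,e}\,d\mu$, we have for all $x,\xi,u$ as in the statement and all $e\in\Sp$ that
\[
\langle A^{-1}Y(u\odot\xi),e\rangle\le\mu(\Sp)\bigg(\eps+\frac1p\sum_{i=1}^p\psi_{x,e}(\bar y_i)\bigg)\le f_\mu'(x;e)+\mu(\Sp)(\eps+X).
\]
The claim follows because $f'_\mu(x;\cdot)$ is the support function of $\partial f_\mu(x)$ and $\mu(\Sp)\le C$.
\end{proof}

\subsection{The iterates trace a descent curve}

\begin{proposition}\label{transfer}
There are constants $\theta,\kappa,\eps_0\in(0,1)$ and $c_2,C_2>0$ with the following property. To each $v$ with $\Bn{v}\le\kappa$ there corresponds a probability distribution $\mathbb P_v$ on $\Sp$ such that, if $\eps\in(0,\eps_0]$ and $v$ is a $(\theta,C_2\eps,\Lambda)$-maze with entrance $U$, then $\mathbb P_v$ is $(\eps,c_2\Lambda^2/\|v\|_\infty)$-hard on $\pi(U)$.
\end{proposition}
\begin{proof}
Let $C_0:=1+n^2$, so that the singular values of $D\pi$ lie in $[1/C_0,1]$ on $\mathbb B$. Let $\rho_0>0$ be the spherical distance between $\pi(Q)$ and $\Sp\setminus\pi(\mathbb B)$. We take
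\[
\theta:=\frac1{4C_0},\qquad c_2:=\frac1{9C_0^2},\qquad\kappa\le\min\left\{\kappa_0,\frac1{8C_0^2}\right\},\qquad C_2\ge12C_0C_1,
\]
and write $\eta:=C_2\eps$. Let $\mu$ be given by Lemma~\ref{zonoid}, let $\mathbb P_v:=\mu/\mu(\Sp)$, and assume that \eqref{event} holds.

The choice of $r$ ensures that $\Phi'_+(|Y^Tx|)\in[(1-\eps)\ell,\ell]^p$ for all $x\in\Sp$. Also, $L_f\le\ell rp\le CA$. For $x,e\in\Sp$ we have $|f'_\mu(x;e)-\langle x,e\rangle|\le|\mu-\sigma|(\Sp)$, so every element of $\partial f_\mu(x)$ is within $C\kappa$ of $x$. Choosing $\kappa$ and $\eps_0$ small, we can therefore ensure that
\begin{equation}\label{near}
\|A^{-1}Y(u\odot\xi)-x\|\le\min\{1/2,\rho_0/4\}
\end{equation}
for all $x,\xi,u$ as in \eqref{event}. In particular, $Y^Tx\ne0$ on $\Sp$, and the optimal value is positive.

\smallskip
\emph{Step 1: the geometry of one iteration.} Write $x=x^k$, $x^+=x^{k+1}$, $d=d^k$, $t=At_k$ and $g=g^k/A$, with $g^k$ from Lemma~\ref{onestep}. Let $a:=\langle g,x^+\rangle$ and $b:=\|g-ax^+\|$. Applying \eqref{near} at $x^+$ gives $a\in[1/2,3/2]$ and $b\le\min\{1/2,\rho_0/4\}$.

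If $d\ne0$, put $e=d/\|d\|$, $\alpha=\arctan\|d\|$ and $e^+=-\sin\alpha\,x+\cos\alpha\,e$. Then $x^+=\cos\alpha\,x+\sin\alpha\,e$, and $e^+$ is the unit tangent at $x^+$ of the arc from $x$ to $x^+$. By \eqref{opt}, $g$ lies in the span of $x^+$ and $e^+$, and
\[
a\sin\alpha+\langle g,e^+\rangle\cos\alpha=\langle g,e\rangle=-\|d\|/t.
\]
Therefore
\begin{equation}\label{stepid}
g=ax^+-be^+,\qquad b=\|d\|\left(a+\frac{\sqrt{1+\|d\|^2}}t\right).
\end{equation}
If $d=0$, then $b=0$ by \eqref{opt}, and \eqref{stepid} holds with $\alpha=0$ and $e^+=0$. In both cases,
\begin{equation}\label{db}
\alpha\le\|d\|\le2b\le\min\{1,\rho_0/2\},\qquad b\le2(1+1/t)\|d\|.
\end{equation}

\smallskip
\emph{Step 2: one iteration in the chart.} Suppose that $x=\pi(z)$ with $z\in Q$ and $\|\nabla v(z)\|\ge\eta$. By \eqref{db}, $x^+=\pi(z+h)$ with $z+h\in\mathbb B$, and $\|h\|\le C_0\alpha\le2C_0b$. The vector $D\pi(z+h)h$ is a nonnegative multiple of $e^+$. Hence $\bar g:=D\pi(z+h)^Tg$ satisfies
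\[
\|\bar g\|\le b,\qquad\langle\bar g,h\rangle=-b\|D\pi(z+h)h\|\le-b\|h\|/C_0.
\]
By Lemma~\ref{zonoid} and homogeneity, $f_\mu$ is differentiable at the points of $\pi(\mathbb B)$, and $D\pi^T(\nabla f_\mu\circ\pi)=\nabla v$ on $\mathbb B$. For every $y$ on the segment $[z,z+h]$, we thus have
\begin{equation}\label{graderr}
\|\nabla v(y)-\bar g\|\overset{\rm(a)}\le C_1\eps+\kappa\|h\|\overset{\rm(b)}\le\frac\eta{12C_0}+\frac b{4C_0},
\end{equation}
where (a) uses \eqref{event} at $x^+$ and $\|\nabla^2v\|_2\le\kappa$, and (b) uses the choice of $C_2$ and $\kappa$. Taking $y=z$ gives $\eta\le2b+\eta/12$, so that $b\ge\eta/3$. The right-hand side of \eqref{graderr} is then at most $b/(2C_0)$. It follows that
\[
\|\nabla v(y)\|\le2b,\qquad\langle\nabla v(y),h\rangle\le-\frac{b\|h\|}{2C_0}\qquad\forall y\in[z,z+h].
\]
Hence the segment is a $\theta$-descent curve of $v$, and
\begin{equation}\label{vdec}
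v(z)-v(z+h)\ge\frac{\|h\|^2}{4C_0^2}.
\end{equation}
Moreover, \eqref{db} gives $\|d\|\ge\frac\eta{12}\min\{1,At_k\}$. From \eqref{distF} and \eqref{event} at $x$, we also get
\[
\dist(0,\partial F(x))\ge A(\|\nabla v(z)\|-C_1\eps)\ge A\eta/2.
\]
Since $L_f\le CA$, both inequalities in \eqref{hard} hold at this $k$ if $C_2$ is large enough.

\smallskip
\emph{Step 3: induction.} Let $x^0\in\pi(U)$, and let $Z$ be as in Definition~\ref{defmaze}. We claim that for $k\le c_2\Lambda^2/\|v\|_\infty$, the points $z^j:=\pi^{-1}(x^j)$, $0\le j\le k$, are defined, and that the polygon through them is a $\theta$-descent curve in $Q\setminus Z$. By Definition~\ref{defmaze}(i), Step~2 then applies at each of these points, which proves the proposition.

The claim is clear for $k=0$. If it holds for $k-1$, then Step~2 shows that the polygon through $z^0,\ldots,z^k$ is a $\theta$-descent curve whose edges satisfy \eqref{vdec}. If it met $Z$, its part up to the first meeting would lie in $Q$ and have length at least $\Lambda$. The Cauchy--Schwarz inequality would then give
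\[
\Lambda^2\le k\sum_{j<k}\|z^{j+1}-z^j\|^2\le8C_0^2k\|v\|_\infty<\Lambda^2.
\]
So the polygon avoids $Z\supseteq\bd Q$, and hence stays in $Q\setminus Z$.
\end{proof}

\subsection{Hard distributions}

We first let the distribution depend on the accuracy. Below, $\mathcal U$ is open relative to $\Sp$.

\begin{theorem}[Lower bounds of exact order]\label{lower1}
Let $n=2$ or $n\ge4$. There are $c>0$ and a nonempty open set $\mathcal U\subseteq\Sp$, depending only on $n$, such that for every sufficiently small $\eps>0$ some distribution on $\Sp$ is $(\eps,k_*)$-hard on $\mathcal U$, where $k_*=c\,\eps^{-1}$ if $n=2$ and $k_*=c\,\eps^{-2}$ if $n\ge4$.
\end{theorem}
\begin{proof}
Take $\theta$, $\kappa$ and $C_2$ from Proposition~\ref{transfer}. For $n=2$, let $v(z)=-C_2\eps z\chi(z)$, where $\chi$ is a fixed smooth cutoff function equal to $1$ near $Q=[0,1]$. With $Z=\{0,1\}$, this is a $(\theta,C_2\eps,1/3)$-maze with entrance $(1/3,2/3)$. Since $\|v\|_\infty\le\Bn{v}\le C\eps$, Proposition~\ref{transfer} gives the result.

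For $n\ge4$ we have $m\ge3$, so we can fix $q$ with $q^m\ge72q^2(2+\log(6q))^m$. Then $N=M$ in \eqref{params}. With $c$ from Proposition~\ref{mazes}, let $J$ be the largest integer such that $\kappa c(\lambda/M)^J\ge C_2\eps$. For small $\eps$ we have $J\ge1$, and maximality gives $(M/\lambda)^J\ge c'/\eps$ with $c'>0$ depending only on $n$. It remains to apply Proposition~\ref{transfer} to $v=\kappa v_J$, for which $\|v\|_\infty\le1$.
\end{proof}

We now use one distribution for all accuracies. This also covers the case $n=3$.

\begin{theorem}[A single hard distribution]\label{lower2}
In each of the following cases, there are a distribution $\mathbb P$ on $\Sp$ and a nonempty open set $\mathcal U\subseteq\Sp$ such that $\mathbb P$ is $(\eps,k_*(\eps))$-hard on $\mathcal U$ for all sufficiently small $\eps>0$.
\begin{enumerate}[{\rm(i)}]
\item $n\ge4$ and $k_*(\eps)=\eps^{-2}\exp\big(-C\sqrt{\log(1/\eps)}\big)$, where $C$ depends only on $n$.
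\item $n=3$ and $k_*(\eps)=\eps^{-2+\delta}$, where $\delta>0$ is prescribed; here $\mathbb P$ and $\mathcal U$ depend on $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varrho:=\log(M/\lambda)/\log(N/\lambda)$. In case (i), choose $q$ as in the previous proof, so that $\varrho=1$. In case (ii), we have $M/\lambda=q/6$ and $N/\lambda=12q(2+\log(6q))^2$. Thus $\varrho\to1$ as $q\to\infty$, and we fix $q$ with $2\varrho>2-\delta$.

Take $v=\kappa v_\infty$, $\mathbb P=\mathbb P_v$ and $\mathcal U=\pi(U)$. Given a small $\eps$, let $\nu\ge1$ be the largest integer with $\kappa c^\nu(\lambda/N)^{\nu^2}\ge C_2\eps$. Then $\nu=O(\sqrt{\log(1/\eps)})$, and maximality gives $(N/\lambda)^{\nu^2}\ge\eps^{-1}e^{-O(\nu)}$. By Proposition~\ref{mazes}(ii), $v$ is a $(\theta,C_2\eps,\Lambda)$-maze with
\[
\Lambda=c^\nu(N/\lambda)^{\varrho\nu^2}\ge\eps^{-\varrho}e^{-O(\nu)}.
\]
Both claims now follow from Proposition~\ref{transfer}.
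\end{proof}

The next corollary limits any quantitative version of the finite termination results in \cite{CPQ,YZP}.

\begin{corollary}[Time to termination]\label{termination}
Let $n\ge4$ and $\phi(s)=s$, and let $\mathbb P$ and $\mathcal U$ be as in Theorem~\ref{lower2}(i). Let $y_1,y_2,\ldots$ be independent samples from $\mathbb P$. There is $C>0$ such that, almost surely, the following holds for all large $p$. For $Y=[y_1,\ldots,y_p]$, every $x^0\in\mathcal U$ and all positive stepsizes, no iterate $x^k$ of ManPPA with $k\le p\exp(-C\sqrt{\log p})$ satisfies $0\in\partial F(x^k)$ or $d^k=0$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{lower2}(i) with $r=1$ and $\eps^2=2(\log p)/p$. The failure probability is at most $p^{-2}$, so the Borel--Cantelli lemma applies.
\end{proof}

\section{Upper bounds and the dimension threshold}\label{sec5}

We now show that \eqref{trivial} is not tight when $n\le3$. The reason is that short steps can occur only at a small set of objective values. Define
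\[
\omega_1(\eta):=\eta,\qquad\omega_2(\eta):=\frac{\log\log(1/\eta)}{\log(1/\eta)}.
\]
In this section, $|A|$ denotes the Lebesgue measure of a set $A$.

\begin{lemma}\label{sard}
There are absolute constants $C,\eta_0>0$ such that the following holds. Let $m\in\{1,2\}$, let $E:\R^m\to\R$ have a $1$-Lipschitz gradient, let $P_0$ be a unit cube, and let $\eta\in(0,\eta_0]$. Then the $\eta^2$-neighborhood of $E(\Sigma)$, where $\Sigma:=\{y\in P_0:\|\nabla E(y)\|\le\eta\}$, has measure at most $C\omega_m(\eta)$.
\end{lemma}
\begin{proof}
If $m=1$, cover $P_0$ by at most $2/\eta$ intervals of length $\eta$. On each interval that meets $\Sigma$, the oscillation of $E$ is at most $2\eta^2$. This gives the bound $8\eta$.

Let $m=2$. Put $H:=\lceil\log(1/\eta)\rceil$ and $J:=\lfloor\log(1/\eta)/(2\log H)\rfloor$, so that $J\ge1$ for small $\eta_0$. By disjointness, there is $j\in\{1,\ldots,J\}$ such that, with $\rho:=H^{-j}\ge\sqrt\eta$, the set
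\[
A:=\{y\in P_0:\ 3\rho/H<\|\nabla E(y)\|\le3\rho\}
\]
has measure at most $1/J$. Divide $P_0$ into $\rho^{-2}$ squares of side $\rho$, and let $P$ be one that meets $\Sigma$. Then $\|\nabla E\|\le\eta+\sqrt2\rho\le3\rho$ on $P$.

The function $e:=\max\{\|\nabla E\|-3\rho/H,0\}$ is $1$-Lipschitz, and within $P$ it is positive exactly on $A\cap P$. Let $e_0\le3\rho$ be its maximum on $P$. If $e_0>0$, then $P$ contains a square of side $e_0/6$ with a vertex at a maximizer, and $e>0$ on that square. Hence $e_0\le6|A\cap P|^{1/2}$. Writing $E_P$ for the mean of $E$ on $P$, we have for $y\in P$ that
\[
|E(y)-E_P|\overset{\rm(a)}\le\int_P\frac{3\rho/H+e(z)}{\|z-y\|}\,dz\overset{\rm(b)}\le C\left(\frac{\rho^2}H+e_0|A\cap P|^{1/2}\right)\le6C\left(\frac{\rho^2}H+|A\cap P|\right).
\]
Here (a) is the potential estimate $|E(y)-E_P|\le\int_P\|\nabla E(z)\|\,\|z-y\|^{-1}dz$ of \cite[Lemma~7.16]{GT}, and (b) uses $\int_S\|z-y\|^{-1}dz\le2\sqrt{\pi|S|}$ for planar sets $S$. Summing over the squares, we see that the measure in question is at most a constant times $1/H+1/J+\eta^2/\rho^2$, which is $O(\omega_2(\eta))$.
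\end{proof}

Our objective is nonsmooth, and we make no Lipschitz assumption on $\phi'_+$. We reduce to Lemma~\ref{sard} by taking a difference of Moreau envelopes, a smoothing studied in \cite{SunSun}.

\begin{lemma}\label{smooth}
Let $t_k\equiv\tau/L_f$ and $D_k:=(f(x^k)-f(x^{k+1}))/L_f$. There are a constant $C$, depending only on $n$ and $\tau$, and $2n$ functions on $\R^m$ with $1$-Lipschitz gradients, such that for each $k$ one of these functions $E$ and some $y\in\R^m$ satisfy
\[
\|y\|\le C,\qquad\|\nabla E(y)\|^2\le CD_k,\qquad|E(y)-f(x^k)/L_f|\le CD_k.
\]
\end{lemma}
\begin{proof}
Dividing $\phi$ by $L_f$ and multiplying the stepsize by $L_f$ leaves the iterates unchanged, so we may assume that $L_f=1$. Write $f=f_1-f_2$ with $f_1(x):=\ell\|Y^Tx\|_1$. Since $s\mapsto\ell s-\phi(s)$ is convex with slopes in $[0,\ell]$, both $f_1$ and $f_2$ are convex and $1$-Lipschitz.

Fix $k$, let $s_i:=\langle y_i,x^k\rangle$, and define $a,b\in[-\ell,\ell]^p$ by
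\[
b_i:=(\ell-u_i^k)\,{\rm sgn}(s_i),\qquad a_i:=b_i+u_i^k\xi_i^k.
\]
Then $Yb\in\partial f_2(x^k)$ and $Ya-Yb=g^k$. We have $f_1\ge\langle Ya,\cdot\rangle$, and \eqref{decrease} gives
\[
f_1(x^k)-\langle Ya,x^k\rangle=\sum_{i=1}^pu_i^k(|s_i|-\xi_i^ks_i)\le D_k.
\]
Hence
\begin{equation}\label{epssub}
f_1(x)\ge f_1(x^k)+\langle Ya,x-x^k\rangle-D_k\qquad\forall x\in\R^n.
\end{equation}

The sphere is covered by $2n$ orthogonal images of $\pi([-1,1]^m)$, and we construct one function for each. After an orthogonal change of coordinates, suppose that $x^k=\pi(z)$ with $z\in[-1,1]^m$. Choose $C_3$ such that $\|\pi(\bar z+e)-\pi(\bar z)-D\pi(\bar z)e\|\le C_3\|e\|^2$ for all $\bar z,e\in\R^m$, and let $\widetilde f_i:=f_i\circ\pi+C_3\|\cdot\|^2$. For any $g$ with $\|g\|\le1$,
\[
\langle g,\pi(\bar z+e)-\pi(\bar z)\rangle+C_3\|\bar z+e\|^2-C_3\|\bar z\|^2\ge\langle D\pi(\bar z)^Tg+2C_3\bar z,e\rangle.
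\]
This shows that $\widetilde f_1$ and $\widetilde f_2$ are convex and that $\widetilde b:=D\pi(z)^TYb+2C_3z$ belongs to $\partial\widetilde f_2(z)$. Together with \eqref{epssub}, it also shows that $\widetilde a:=D\pi(z)^TYa+2C_3z$ satisfies
\[
\widetilde f_1(z+e)\ge\widetilde f_1(z)+\langle\widetilde a,e\rangle-D_k\qquad\forall e\in\R^m.
\]
By \eqref{opt} and \eqref{decrease}, $\|\widetilde a-\widetilde b\|^2\le\|d^k\|^2/\tau^2\le D_k/\tau$.

Let $E_i(y):=\min_{\bar z}\{\widetilde f_i(\bar z)+\frac12\|\bar z-y\|^2\}$ and $E:=E_1-E_2$. These functions depend on the chart but not on $k$. Since $E_i$ and $\frac12\|\cdot\|^2-E_i$ are convex, so are $\frac12\|\cdot\|^2\pm E$, and thus $\nabla E$ is $1$-Lipschitz. Take $y:=z+\widetilde b$, so that $\|y\|\le C$. The minimum defining $E_2(y)$ is attained at $z$. If the one defining $E_1(y)$ is attained at $z+e$, then $\nabla E(y)=-e$ and
\begin{align*}
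0&\ge E_1(y)-\widetilde f_1(z)-\tfrac12\|\widetilde b\|^2=E(y)-f(x^k)\\
&\ge\langle\widetilde a-\widetilde b,e\rangle+\tfrac12\|e\|^2-D_k\ge\tfrac14\|e\|^2-(1+1/\tau)D_k.
\end{align*}
This gives the two remaining estimates.
\end{proof}

We can now prove the result announced in the introduction.

\begin{theorem}[Worst-case complexity in fixed dimension]\label{main}
Let $n\ge2$ and $\tau>0$. There are $c,C>0$, depending only on $n$ and $\tau$, such that the following hold for every penalty $\phi$ and all sufficiently small $\eps>0$.
\begin{enumerate}[{\rm(i)}]
\item If $n=2$, then $c\,\eps^{-1}\le\mathcal N_n(\eps)\le C\eps^{-1}$.
\item If $n=3$, then $\mathcal N_n(\eps)\le C\eps^{-2}\omega_2(\eps)$. Moreover, for each $\delta>0$, we have $\mathcal N_n(\eps)\ge\eps^{-2+\delta}$ once $\eps$ is small enough in terms of $\delta$ and $\tau$.
\item If $n\ge4$, then $c\,\eps^{-2}\le\mathcal N_n(\eps)\le\tau\eps^{-2}$.
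\end{enumerate}
The lower bounds are attained by matrices with $O(\eps^{-2})$ columns for which the optimal value of \eqref{P0} is positive.
\end{theorem}
\begin{proof}
For the lower bounds, let $\eps_1:=\eps/\min\{1,\tau\}$ and $p:=\lceil\eps_1^{-2}\rceil$. Apply Theorem~\ref{lower1}, or Theorem~\ref{lower2}(ii) with $\delta/2$, at accuracy $\eps_1$. The event in Definition~\ref{defhard} has positive probability, and on it $\|d^k\|>\eps$ for all $k\le k_*$. The upper bound in (iii) is \eqref{trivial}.

Now let $n\le3$. For $\eta>0$, consider the indices $k$ with $\eta^2/4<D_k\le\eta^2$. Since $\{f(x^k)\}$ is nonincreasing, the corresponding values $f(x^k)/L_f$ are more than $\eta^2/4$ apart. The intervals of radius $\eta^2/8$ around them are therefore disjoint. By Lemma~\ref{smooth}, these intervals lie in a union of boundedly many neighborhoods of the type considered in Lemma~\ref{sard}, with a constant multiple of $\eta$ in place of $\eta$. Hence there is $\eta_1>0$, depending only on $n$ and $\tau$, such that the number of these indices is at most $C\eta^{-2}\omega_m(\eta)$ whenever $\eta\le\eta_1$.

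If $\|d^k\|>\eps$, then $D_k>\eps^2/\tau$ by \eqref{decrease}. Since $\sum_kD_k\le1$, at most $\eta_1^{-2}$ indices have $D_k>\eta_1^2$. Consequently,
\[
\mathcal N_n(\eps)\le\eta_1^{-2}+C\sum_{\substack{\eta=2^{-i}\eta_1,\ i\ge0\\ \eta\ge\eps/\sqrt\tau}}\eta^{-2}\omega_m(\eta).
\]
If $\eta_1$ is small enough, each term of the sum is at least twice the preceding one. The right-hand side is thus $O(\eps^{-2}\omega_m(\eps))$, which proves the upper bounds in (i) and (ii).
\end{proof}

\end{document}
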